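\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\scrA}{\mathscr{A}}
\newcommand{\Lik}{\mathcal{L}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\gmin}{\gamma_{\min}}
\newcommand{\gmax}{\gamma_{\max}}
\newcommand{\ph}{\hat{p}}
\newcommand{\eps}{\varepsilon}

\title{A short proof of posterior bounds on divergence time\\
under dependent-site evolutionary models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that two DNA sequences of length $n$ disagree at a fraction $\ph$ of
their sites. Mathews and Schmidler (arXiv:2507.19659) showed that, under
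context-dependent substitution models, the posterior distribution of the
divergence time has very little mass beyond a constant multiple of
$\ph\log(n)$. We give a short elementary proof of their theorem, with explicit
constants. The same proof removes the factor $\log(n)$, which they suspected to
be unnecessary and had removed for constant mutation rates. We attach a Poisson
clock to each site and consider only the last update of each site. This bounds
the likelihood by a product over sites, at all times and for any pattern of
dependence.
\end{abstract}

\section{Introduction}

A basic task in phylogenetics is to infer the \textit{divergence time} $T$
separating a sequence $\x$ of length $n$ from a descendant $\y$. The simplest
summary of the data is the \textit{$p$-distance} $\ph$, the fraction of sites at
which the sequences disagree. When sites evolve independently, the likelihood of
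$T$ is a product over sites and can be studied directly. When mutation rates
depend on the surrounding sequence, as they do at CpG di-nucleotides, this
product structure is lost. Asymptotic confidence intervals for $T$ are known for
particular neighbor-dependent models \cite{Falconnet}, but in general the
likelihood is approximated by Monte Carlo, and the complexity guarantees of
\cite{MS-IS,MS-SMC} for doing so assume $T=\bigO(\ph)$. It is therefore useful
to know that larger values of $T$ can be ignored.

For the symmetric two-state model, Mihaescu and Steel \cite{MihaescuSteel}
proved a posterior upper bound on $T$ of order $\log(n)$. Mathews and Schmidler
\cite{MS} proved a bound of order $\ph\log(n)$ for dependent-site models and one
of order $\ph$ for constant rates, and left open whether the latter holds in
general. Their proof, the only one known to us, splits the likelihood into three
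sums according to the total number of jumps. These are controlled through a
Poisson tail bound, a coupling with a birth-death chain, a second coupling with
a random walk, hitting time estimates, and a canonical path bound on a spectral
gap.

Here we replace that analysis by one observation. For the process to be at $\y$
at time $t$, every site where $\x$ and $\y$ disagree must have been updated, and
the last update of every updated site must have written the correct letter.
Whatever the context, an update writes the correct letter with probability
bounded away from one. The resulting product bound gives the main theorem of
\cite{MS}, and also the bound of order $\ph$ for dependent sites.

The tools are standard. The construction by Poisson clocks is the graphical
construction of interacting particle systems \cite{Harris}. Conditioning on the
clocks and examining last updates is a known device for Glauber dynamics. For
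example, Gaitonde, Moitra and Mossel \cite[Appendix~A]{GMM} obtain
anti-concentration bounds by viewing last updates as a Santha--Vazirani source
\cite{SV}. The reduction to a likelihood ratio and the lower bound on the
likelihood by shortest paths follow \cite{MS}. Our contribution is the upper
bound on the likelihood and its use in that ratio. All steps are proved below.

Section~\ref{sec:notation} describes the model and Section~\ref{sec:main} states
the results. Section~\ref{sec:proof} reduces the main theorem to a likelihood
ratio bound, which is proved in Section~\ref{sec:details}.

\section{Notation}\label{sec:notation}

Fix a finite alphabet $\scrA$ and two sequences $\x,\y\in\scrA^n$, and write
\[
D:=\{i: x_i\neq y_i\},\qquad r:=|D|,\qquad \ph:=r/n .
\]
Let $\{X_t\}$ be a continuous time Markov chain on $\scrA^n$ with rate matrix
$\Q$ and $X_0=\x$, in which one site changes at a time. In state $\z$, site $i$
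mutates to the letter $v\neq z_i$ at rate $\gamma_i(v;\z)$, which may depend on
all of $\z$. As in \cite{MS}, at each site and in each state exactly $q\ge1$
substitutions have non-zero rate, these rates lie in
$[\gmin,\gmax]\subset(0,\infty)$, and for $i\in D$ the substitution $x_i\to y_i$
is allowed in every context. The last condition is automatic when
$q=|\scrA|-1$, as for nucleotides. For codons it can be dropped
(Remark~\ref{rem:codon}).

The likelihood of $T$, and its posterior density under a prior density $\eta_0$,
are
\[
\Lik(t):=\Prob(X_t=\y)=(e^{t\Q})_{\x,\y},\qquad
\eta(t\mid\x,\y):=\frac{\Lik(t)\eta_0(t)}{\int_0^\infty \Lik(s)\eta_0(s)\,ds}.
\]
We also write $\eta_0$ and $\eta$ for the corresponding measures.

We uniformize the chain separately at each site. Set
\[
\mu:=(q+1)\gmax,\qquad \eps:=\gmin/\mu ,
\]
and give the sites independent Poisson clocks of rate $\mu$. When clock $i$
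rings in state $\z$, site $i$ is \textit{updated}: using fresh randomness
independent of all the clocks, we write the letter $v\neq z_i$ with probability
$\gamma_i(v;\z)/\mu$, and otherwise write $z_i$ again. The resulting chain has
rate matrix $\Q$. The letter $z_i$ is rewritten with probability at least
$1/(q+1)\ge\eps$, so each of the $q+1\ge2$ possible outcomes of an update has
probability at least $\eps$. Consequently, given all the clocks and the outcomes
of all earlier updates,
\begin{equation}\label{eq:update}
\text{each possible outcome of an update has probability in }[\eps,1-\eps].
\end{equation}

\section{Main Result}\label{sec:main}

Fix constants $0<a<b$, let $J:=[a\ph,b\ph]$, and define
\begin{equation}\label{eq:constants}
K:=1+\mu b+\Big|\log\frac{2}{\eps a\gmin}\Big|,\qquad
C:=\frac{4K}{\gmin},\qquad
c:=\frac{1}{\mu C}=\frac{\eps}{4K}\in(0,1).
\end{equation}
These depend only on $\gmin,\gmax,q,a,b$. Bounds involving $1/\eta_0(J)$ are
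read as trivial if $\eta_0(J)=0$. The following is the main theorem of Mathews
and Schmidler.

\begin{theorem}\label{thm:main}
If $n\ge3$ and $1\le r\le cn/\log(n)$, then
\begin{equation}\label{eq:main}
\eta\big(T>C\ph\log(n)\mid\x,\y\big)\le\frac{1}{\eta_0(J)}\,e^{-r\log(n)} .
\end{equation}
Suppose in addition that, for some $A,\alpha>0$ and $\delta\in(0,1)$,
\begin{equation}\label{eq:prior}
\eta_0(t)\ge At^\alpha\quad\text{for all }t\in(0,\delta).
\end{equation}
Then $\eta_0(J)=\Omega(n^{-(\alpha+1)})$ as $n\to\infty$, and if $r\to\infty$
the bound \eqref{eq:main} decays faster than every power of $n$.
\end{theorem}

\begin{remark}
In the notation of \cite[Theorem~1]{MS}, we have $c_0=c_2=1$, $c_1=c$ and
$c_3=C$. The auxiliary uniformization parameter $\lambda$ of that paper is not
needed.
\end{remark}

Our second result removes the logarithm. It extends the bound of
\cite[Theorem~2]{MS} from constant rates to all models of
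Section~\ref{sec:notation}, and adds a lower tail bound showing that $\ph$ is
the correct scale.

\begin{theorem}\label{thm:nolog}
Let $c':=\eps a e^{-\mu b-1}$. If $1\le r\le cn$, then
\[
\eta\big(T>C\ph\mid\x,\y\big)\le\frac{e^{-r}}{\eta_0(J)}
\qquad\text{and}\qquad
\eta\big(T<c'\ph\mid\x,\y\big)\le\frac{e^{-r}}{\eta_0(J)} .
\]
If \eqref{eq:prior} holds, $b\ph\le\delta$ and $r/\log(n)\to\infty$, then both
bounds decay faster than every power of $n$.
\end{theorem}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{Overview}

We compare the likelihood in the tail with the likelihood on $J$. The comparison
has a free parameter $\ell$, which will be $\log(n)$ for Theorem~\ref{thm:main}
and $1$ for Theorem~\ref{thm:nolog}.

\begin{theorem}\label{thm:ratio}
Let $\ell\ge1$ and $1\le r\le cn/\ell$. Then
\[
\frac{\Lik(t)}{\Lik(s)}\le e^{-\ell r}
\qquad\text{for all } t\ge C\ell\ph\text{ and } s\in[a\ph,b\ell\ph].
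\]
\end{theorem}

We first deduce the main theorem from this bound.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For every interval $B\subset[0,\infty)$, restricting the normalizing integral to
$J$ gives
\begin{equation}\label{eq:bayes}
\eta(B\mid\x,\y)\le
\frac{\int_B\Lik(t)\eta_0(t)\,dt}{\int_J\Lik(s)\eta_0(s)\,ds}
\le\frac{1}{\eta_0(J)}\,\frac{\sup_{t\in B}\Lik(t)}{\inf_{s\in J}\Lik(s)} .
\end{equation}
Theorem~\ref{thm:ratio} with $\ell=\log(n)\ge1$ now gives \eqref{eq:main}. For
large $n$ we have $b\ph\le bc/\log(n)\le\delta$. Since $\ph\ge1/n$, condition
\eqref{eq:prior} then implies
\begin{equation}\label{eq:priormass}
\eta_0(J)\ge(b-a)\ph\cdot A(a\ph)^\alpha\ge A(b-a)a^\alpha\,n^{-(\alpha+1)} .
\end{equation}
Hence the right-hand side of \eqref{eq:main} is $\bigO(n^{\alpha+1-r})$.
\end{proof}

\section{Supporting Details}\label{sec:details}

The two sides of \eqref{eq:update} give the two likelihood bounds needed for
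Theorem~\ref{thm:ratio}. The lower bound is essentially \cite[Lemma~1]{MS}.

\begin{lemma}\label{lem:lower}
For every $s>0$, we have $\Lik(s)\ge(\gmin s)^r e^{-\mu ns}$.
\end{lemma}

\begin{proof}
With probability $(\mu s)^re^{-\mu ns}$, each clock in $D$ rings exactly once
during $[0,s]$ and no other clock rings. Given such clocks, \eqref{eq:update}
shows that with probability at least $\eps^r$ all $r$ updates replace $x_i$ by
$y_i$. Finally, $\eps\mu=\gmin$.
\end{proof}

\subsection{Bounding the Likelihood Using Last Updates}

\begin{lemma}\label{lem:upper}
For every $t>0$, we have $\Lik(t)\le u^re^{-\eps nu}$, where $u:=1-e^{-\mu t}$.
\end{lemma}

\begin{proof}
Let $U$ be the set of sites updated during $[0,t]$. Then $X_t=\y$ if and only if
$D\subseteq U$ and, for every $i\in U$, the last update of site $i$ in $[0,t]$
writes $y_i$.

Condition on the clocks. This fixes $U$ and the times of the $|U|$ last updates.
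By \eqref{eq:update}, each of these updates writes the required letter with
probability at most $1-\eps$, whatever was written before it. Multiplying these
conditional probabilities in chronological order gives
\[
\Prob(X_t=\y\mid\text{clocks})\le\mathbf{1}\{D\subseteq U\}\,(1-\eps)^{|U|}.
\]
The sites belong to $U$ independently, each with probability $u$. On taking
expectations, a site in $D$ therefore contributes a factor $(1-\eps)u$, and any
other site a factor $(1-u)+(1-\eps)u=1-\eps u$. Since $1-\eps\le1-\eps u$,
\[
\Lik(t)\le\big((1-\eps)u\big)^r(1-\eps u)^{n-r}
\le u^r(1-\eps u)^n\le u^re^{-\eps nu}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ratio}}

\begin{proof}
Let $\tau:=C\ell\ph$, so that $\mu\tau=\ell\ph/c\le1$. For $t\ge\tau$ we have
$u=1-e^{-\mu t}\ge1-e^{-\mu\tau}\ge\mu\tau/2$, and hence
\[
\eps nu/2\ \ge\ \gmin n\tau/4\ =\ K\ell r .
\]
The inequality $w\le e^w$ at $w=\eps u/(2\ph)$ gives
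$u^r\le(2\ph/\eps)^re^{\eps nu/2}$. By Lemma~\ref{lem:upper},
\[
\Lik(t)\le(2\ph/\eps)^re^{-\eps nu/2}\le(2\ph/\eps)^re^{-K\ell r}.
\]
For $s\in[a\ph,b\ell\ph]$, Lemma~\ref{lem:lower} gives
\begin{equation}\label{eq:lowerJ}
\Lik(s)\ge(a\gmin\ph)^re^{-\mu b\ell r}.
\end{equation}
The factors $\ph^{\,r}$ cancel in the ratio. By the definition of $K$ in
\eqref{eq:constants} and because $\ell\ge1$,
\[
\frac{\Lik(t)}{\Lik(s)}\le
\Big(\frac{2}{\eps a\gmin}\Big)^re^{-(K-\mu b)\ell r}\le e^{-\ell r}.\qedhere
\]
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}\label{rem:codon}
In a codon model ($q=9$), the codons $x_i$ and $y_i$ may differ in several
positions, so that $x_i\to y_i$ is not a single substitution. Regard such a
model as a nucleotide model with $3n$ sites and $q=3$. The number $r'$ of
differing nucleotides lies in $[r,3r]$, so $\ph':=r'/(3n)$ lies in
$[\ph/3,\ph]$ and $[a\ph,b\ell\ph]\subseteq[a\ph',3b\ell\ph']$.
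Theorem~\ref{thm:ratio} for the nucleotide model, with $3b$ in place of $b$ and
the same $\ell$, therefore implies Theorem~\ref{thm:ratio} for the codon model.
Thus Theorem~\ref{thm:main} holds for these pairs too, with the constants
\eqref{eq:constants} computed from $q=3$, $a$ and $3b$. The same reduction
applies to Theorem~\ref{thm:nolog}, with the resulting $c'$ divided by $3$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:nolog}}

\begin{proof}
The upper tail bound follows from \eqref{eq:bayes} and Theorem~\ref{thm:ratio}
with $\ell=1$. For the lower tail, let $0<t<c'\ph$ and $s\in J$. Since
$u\le\mu t$, Lemma~\ref{lem:upper} and \eqref{eq:lowerJ} with $\ell=1$ give
\[
\Lik(t)\le(\mu c'\ph)^r=(a\gmin\ph)^re^{-\mu br}e^{-r}\le e^{-r}\Lik(s),
\]
and we apply \eqref{eq:bayes} again. If \eqref{eq:prior} holds and
$b\ph\le\delta$, then so does \eqref{eq:priormass}, and both bounds are
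$\bigO(n^{\alpha+1}e^{-r})$.
\end{proof}

\section*{Data Availability}
No data were used in this work.

\end{document}
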